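# The Sharp Constant in the Approximate Karush–Kuhn–Tucker Condition for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Giorgi, Jiménez and Novo supplemented the approximate Karush–Kuhn–Tucker condition with two requirements: the multipliers are the constraint violations times a penalty parameter, and every objective improves by at least the complementarity sum. Their argument yields one half of this sum. We determine the largest factor that can be guaranteed at $N$ local weak efficient solutions of a problem with $C^\alpha$ constraints, when the parameters must be a common subsequence of a given increasing unbounded sequence. For a geometric sequence of ratio $\gamma$ and finite $\alpha$, this factor is
$$\min\Big\{1,\ \frac12+\frac{1-1/\gamma}{2(\gamma^{N/(2\alpha-1)}-1)}\Big\}.$$
Biobjective problems with one variable and one constraint show that it cannot be improved. If the solutions are not Karush–Kuhn–Tucker points, the bound 1 is replaced by 2, which gives a strictly stronger necessary condition for $C^2$ constraints. If one sequence of parameters must serve the whole efficient set, the best factor is $1/2$ for $C^\infty$ constraints and 1 for analytic constraints.

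**Keywords** Approximate optimality conditions · Sequential optimality conditions · Penalty parameters · Sharp constants · Vector optimization problems

**Mathematics Subject Classification** 90C29 · 90C46

## 1 Introduction

Sequential optimality conditions replace the Karush–Kuhn–Tucker (KKT) equation at a solution by approximate equations at nearby points. They hold without constraint qualifications, and their strength depends on what else is required of these points and of their multipliers.

For scalar problems, we refer to Andreani, Haeser and Martínez [1] for the approximate KKT (AKKT) condition, to Andreani, Martínez and Svaiter [2] for its complementary version, and to Andreani et al. [3] for a version adapted to augmented Lagrangian methods. Nearby infeasible points that improve the objective appear in the enhanced Fritz John conditions of Bertsekas and Ozdaglar [4].

Giorgi, Jiménez and Novo [5] introduced the AKKT condition for multiobjective problems and made this improvement quantitative. According to [5, Theorem 3.1], a local weak efficient solution $x^0$ has an AKKT sequence $(x^k)$ whose multipliers $\mu^k,\tau^k$ are proportional to the constraint violations and satisfy
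$$f_l(x^k)-f_l(x^0)+\theta\Big(\sum_j\mu_j^kg_j(x^k)+\sum_i\tau_i^kh_i(x^k)\Big)\le0\quad\text{for every objective }f_l,\tag{1}$$
with $\theta=1$. In their proof, a factor 2 is dropped when the penalty term is differentiated. With this factor restored, the argument gives $\theta=1/2$. This is the constant obtained by Tuyen, Yao and Wen [6] for locally Lipschitz data and, to our knowledge, the best one proved so far.

The two constants have different meanings. With $\theta=1/2$, (1) says that the quadratically penalized objectives do not exceed their values at $x^0$. With $\theta=1$, it says the same of the Lagrangians. For a scalar convex program and an exact stationary point, the latter is the weak duality inequality that provides lower bounds in penalty methods (see Fiacco and McCormick [7]). No convexity is available in (1).

In this paper, we determine how large $\theta$ can be. The answer depends on the smoothness of the constraints, on the spacing of the admissible penalty parameters, and on the number of solutions that must share these parameters. The last quantity is natural in multiobjective optimization, where penalty methods are used to approximate sets of solutions; see White [8] and Cocchi, Lapucci and Mansueto [9].

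In Sect. 3 we prove the necessary conditions. In particular, the statement of [5, Theorem 3.1] is true, and for $C^2$ constraints it holds with $\theta=2$ unless $x^0$ is a KKT-point.

In Sect. 4 we construct examples showing that the constants obtained are optimal for every increasing unbounded sequence of admissible parameters, every smoothness class $C^\alpha$ and every finite number of solutions. For instance, with one solution and parameters that are powers of 10, the value $\theta=1$ can always be reached for $C^3$ constraints, but not always for $C^2$ constraints. For every $\theta>1/2$, we also construct a $C^\infty$ problem in which each sequence of parameters tending to infinity fails at a residual set of efficient solutions.

## 2 Preliminaries

We study the problem
$$\text{(MOP)}\qquad\min f(x)\quad\text{subject to}\quad x\in S:=\{x\in\mathbb R^n:g(x)\le0,\ h(x)=0\},$$
where $f$, $g$ and $h$ are continuously differentiable maps from $\mathbb R^n$ into $\mathbb R^p$, $\mathbb R^m$ and $\mathbb R^r$. Vector inequalities and the positive part $(\cdot)_+$ are understood componentwise, and $\|\cdot\|$ is the Euclidean norm.

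A point $x^0\in S$ is *efficient* if no $x\in S$ satisfies $f(x)\le f(x^0)$ and $f(x)\ne f(x^0)$. It is a *local weak efficient solution* if no $x\in S$ near $x^0$ satisfies $f(x)<f(x^0)$. It is a *KKT-point* if
$$\sum_l\lambda_l\nabla f_l(x^0)+\sum_j\mu_j\nabla g_j(x^0)+\sum_i\tau_i\nabla h_i(x^0)=0$$
for some $\lambda\ge0$, $\lambda\neq0$, $\mu\ge0$ and $\tau$ with $\mu_jg_j(x^0)=0$ for all $j$.

We put
$$v(x):=\|(g(x)_+,h(x))\|,\qquad P(x):=\tfrac12v(x)^2.$$
The function $P$ is continuously differentiable, and $\nabla P=\sum_j(g_j)_+\nabla g_j+\sum_ih_i\nabla h_i$.

For real $\alpha\ge1$, a function is of class $C^\alpha$ if it is $\lfloor\alpha\rfloor$ times continuously differentiable and, when $\alpha$ is not an integer, its derivatives of order $\lfloor\alpha\rfloor$ are locally Hölder with exponent $\alpha-\lfloor\alpha\rfloor$. We also allow $\alpha=\infty$, with the convention $\infty\cdot0=0$.

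The globally subanalytic functions include the semialgebraic functions and the restrictions of analytic functions to closed balls. They are stable under algebraic operations, composition, and maximization or minimization over globally subanalytic sets. We need the following property; see van den Dries and Miller [10].

**Proposition 2.1** *A globally subanalytic function $u:(0,\infty)\to\mathbb R$ either vanishes for all large $t$ or satisfies $u(t)\sim ct^\xi$ as $t\to\infty$, for some $c\ne0$ and $\xi\in\mathbb Q$. The same holds as $t\downarrow0$.*

The next notion measures how densely a sequence of penalty parameters fills the logarithmic scale.

**Definition 2.1** A *schedule* is a strictly increasing unbounded sequence $B=(b_k)_{k\ge0}$ of positive numbers. For $\theta>1/2$, we define
$$L_k(\theta):=\log\Big(1+\frac{1-b_{k-1}/b_k}{2\theta-1}\Big),\qquad D_B(\theta):=\limsup_{k\to\infty}\frac{L_1(\theta)+\dots+L_k(\theta)}{\log b_k}.$$

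**Lemma 2.1** (i) *$D_B(\theta)\le1/(2\theta-1)$, with equality if $b_k/b_{k-1}\to1$.*

(ii) *If $1/2<\theta'<\theta$, then there is $c>1$ such that*
$$cD_B(\theta)\le D_B(\theta')\le\frac{2\theta-1}{2\theta'-1}D_B(\theta).$$

*Proof* Let $E=1/(2\theta-1)$, $E'=1/(2\theta'-1)$ and $y=1-b_{k-1}/b_k$. We have $\log(1+Ey)\le Ey\le E\log(b_k/b_{k-1})$, and the ratio of the two extreme terms tends to 1 as $y\to0$. Summation gives (i).

The quotient $\log(1+E'y)/\log(1+Ey)$ extends continuously to $[0,1]$ and is greater than 1 there. By concavity of the logarithm, it is at most $E'/E$. This gives (ii). $\square$

## 3 Approximate KKT Condition with a Prescribed Constant

We begin by introducing a constant into the conditions of [5].

**Definition 3.1** Let $\theta>0$ and let $(b_k)$ be a sequence of positive numbers. A point $x^0\in S$ satisfies *AKKT$(\theta)$ with parameters $(b_k)$* iff there are sequences $(x^k)\subset\mathbb R^n$ and $(\lambda^k,\mu^k,\tau^k)\subset\mathbb R^p_+\times\mathbb R^m_+\times\mathbb R^r$ such that

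- (A0) $x^k\to x^0$;
- (A1) $\sum_l\lambda_l^k\nabla f_l(x^k)+\sum_j\mu_j^k\nabla g_j(x^k)+\sum_i\tau_i^k\nabla h_i(x^k)\to0$;
- (A2) $\sum_l\lambda^k_l=1$;
- (A3) $\mu_j^k=0$ for large $k$ whenever $g_j(x^0)<0$;
- (E1) $\mu^k=b_kg(x^k)_+$ and $\tau^k=b_kh(x^k)$;
- (E2$_\theta$) inequality (1) holds for all $k$.

**Remark 3.1** Condition (A3) follows from (A0) and (E1). Under (E1), conditions (A1) and (E2$_\theta$) become
$$\sum_l\lambda_l^k\nabla f_l(x^k)+b_k\nabla P(x^k)\to0,\qquad f_l(x^k)-f_l(x^0)+2\theta b_kP(x^k)\le0\quad\forall k,l.\tag{2}$$
They are preserved when we decrease $\theta$ or pass to a subsequence. In [5], the equalities may have a parameter different from that of the inequalities. Our necessary conditions do not need this freedom, and our counterexamples have no equality constraints.

Two simple obstructions are present whatever the parameters are.

**Example 3.1** Minimize $-x$ subject to $x\le0$. At $x^0=0$, (A1) gives $\mu^k\to1$, so $x^k>0$ for large $k$ by (E1). Then (1) gives $\theta\le1$.

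Now minimize $-x$ subject to $x^2\le0$. The solution $x^0=0$ is not a KKT-point. Here $2\mu^kx^k\to1$, and (1) gives $\theta\le2$.

To obtain necessary conditions, we use the max-scalarization of [5] with linearized objectives. Let $x^0$ be a local weak efficient solution; after a translation, $x^0=0$. For $0<\varepsilon<1$, let
$$\phi_\varepsilon(x):=\max_l\langle\nabla f_l(0),x\rangle+\varepsilon\|x\|,\qquad K_\varepsilon:=\{x:\phi_\varepsilon(x)\le0\}.$$
Choose $\delta\in(0,\varepsilon]$ such that, on the ball $\|x\|\le\delta$, no feasible point has $f(x)<f(0)$ and $\|\nabla f_l(x)-\nabla f_l(0)\|\le\varepsilon/2$ for all $l$. Then
$$f_l(x)-f_l(0)\le\phi_\varepsilon(x)-\tfrac\varepsilon2\|x\|\qquad(\|x\|\le\delta,\ l=1,\dots,p).\tag{3}$$
In particular, 0 is the only point of $S\cap K_\varepsilon$ in this ball.

Put $Q:=(1+\varepsilon)P$ and, for $b>0$,
$$V(b):=\max_{\|x\|\le\delta}\{-\phi_\varepsilon(x)-bQ(x)\}.$$
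Select a maximizer $x_b$. The function $V$ is nonnegative and nonincreasing. Since $0\le bQ(x_b)\le-\phi_\varepsilon(x_b)$, we have $x_b\in K_\varepsilon$, and every cluster point of $x_b$ as $b\to\infty$ is feasible. Hence $x_b\to0$. Using $x_b$ as a trial point gives the usual comparison between penalty problems (cf. [7]):
$$V(b')\ge V(b)+(b-b')Q(x_b)\qquad(0<b'<b).\tag{4}$$

Given $\theta$, put $\theta_\varepsilon:=\theta/(1+\varepsilon)$. We call $b$ *$\varepsilon$-good* for $x^0$ if
$$(2\theta_\varepsilon-1)\,bQ(x_b)\le V(b).\tag{5}$$

**Lemma 3.1** *There are numbers $R(\varepsilon)$ with the following property. If $\varepsilon_k\to0$ and each $b_k\ge R(\varepsilon_k)$ is $\varepsilon_k$-good, then $x^0$ satisfies AKKT$(\theta)$ with parameters $(b_k)$.*

*Proof* Choose $R(\varepsilon)$ such that $\|x_b\|<\delta$ for $b\ge R(\varepsilon)$. For such $b$, the vector $-b\nabla Q(x_b)$ is a subgradient of the convex function $\phi_\varepsilon$ at $x_b$. Thus, for some $\lambda\ge0$ with $\sum_l\lambda_l=1$,
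$$\Big\|\sum_l\lambda_l\nabla f_l(0)+(1+\varepsilon)b\nabla P(x_b)\Big\|\le\varepsilon.$$
Let $M=\max_l\|\nabla f_l(0)\|$. It follows that $\|b\nabla P(x_b)\|\le M+1$, and then
$$\Big\|\sum_l\lambda_l\nabla f_l(x_b)+b\nabla P(x_b)\Big\|\le(M+3)\varepsilon.$$
Moreover, (5) is equivalent to $\phi_\varepsilon(x_b)+2\theta bP(x_b)\le0$. In view of (3) and $\|x_b\|\le\varepsilon$, the points corresponding to $(\varepsilon_k,b_k)$ satisfy (A0) and (2). $\square$

The next lemma shows that arbitrarily large parameters can fail to be good only if $V$ decreases slowly.

**Lemma 3.2** *Let $g,h$ be of class $C^\alpha$, $1\le\alpha<\infty$. Put $\omega:=1$ if $x^0$ is a KKT-point and $\omega:=\min\{\alpha,2\}$ otherwise, and let $\theta\le\omega$. For every sufficiently small $\varepsilon$, at least one of the following holds:*

(a) *there is $c>0$ such that $V(b)\ge cb^{-1/(2\alpha-1)}$ for all large $b$;*

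(b) *every sufficiently large $b$ is $\varepsilon$-good.*

*If $g,h$ are analytic, then* (b) *holds for every sufficiently small $\varepsilon$.*

*Proof* If there is no $d$ with $\max_l\langle\nabla f_l(0),d\rangle<0$, then $K_\varepsilon=\{0\}$, $x_b=0$, and (b) holds. Otherwise, fix such a unit vector $d$. If 0 is not a KKT-point, Motzkin's theorem of the alternative allows us to require also that $\langle\nabla g_j(0),d\rangle\le0$ for the active $j$ and $\langle\nabla h_i(0),d\rangle=0$ for all $i$. In both cases, $v(td)=O(t^\omega)$ as $t\downarrow0$. We consider only those $\varepsilon$ for which $d\in K_{2\varepsilon}$.

*Step 1: a lower bound.* Suppose that, for some $\sigma\ge1$ and all small $t>0$, there are $y_t\in K_{2\varepsilon}$ with $\|y_t\|=t$ and $v(y_t)=O(t^\sigma)$. Then $V(b)\ge\varepsilon t-Cbt^{2\sigma}$ for some $C>0$. Taking $t^{2\sigma-1}=\varepsilon/(2Cb)$, we get
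$$V(b)\ge cb^{-1/(2\sigma-1)}\quad\text{for some }c>0\text{ and all large }b.\tag{6}$$
With $y_t=td$, this applies to $\sigma=\omega$. In particular, $V>0$.

*Step 2: power asymptotics imply* (b). Suppose that $V(b)\sim cb^{-\xi}$ with $c>0$. By Step 1, $0\le\xi\le1/(2\omega-1)$. Applying (4) with $b'=sb$, $0<s<1$, we obtain
$$\limsup_{b\to\infty}\frac{bQ(x_b)}{V(b)}\le\frac{s^{-\xi}-1}{1-s}.$$
The right side tends to $\xi$ as $s\uparrow1$. Since $\theta_\varepsilon<\omega$, we have $(2\theta_\varepsilon-1)\xi<1$, and (b) follows. For analytic constraints $V$ is globally subanalytic, so Proposition 2.1 proves the last assertion of the lemma.

*Step 3: comparison with Taylor polynomials.* Define $\tilde v$ in the same way as $v$, with $g,h$ replaced by their Taylor polynomials of degree $\lfloor\alpha\rfloor$ at 0. Then $|v(x)-\tilde v(x)|=O(\|x\|^\alpha)$. The function
$$u_\varepsilon(t):=\min\{\tilde v(x):x\in K_\varepsilon,\ \|x\|=t\}$$
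is semialgebraic. Hence, as $t\downarrow0$, either $u_\varepsilon(t)=O(t^\alpha)$ or $u_\varepsilon(t)/t^\alpha\to\infty$.

If the first alternative occurs for some $\varepsilon_0$, then Step 1 applies with $\sigma=\alpha$ for every $\varepsilon\le\varepsilon_0/2$, and (a) holds.

Assume that the second alternative occurs for every $\varepsilon$, and fix $\varepsilon$. Then $v(x)/\tilde v(x)\to1$ as $x\to0$ in $K_\varepsilon\setminus\{0\}$. Choose $\delta'\in(0,\delta]$ such that $\tilde v(x)>0$ for $x\in K_\varepsilon$ with $0<\|x\|\le\delta'$, and put
$$W(b):=\max\{-\phi_\varepsilon(x)-\tfrac12(1+\varepsilon)b\,\tilde v(x)^2:x\in K_\varepsilon,\ \|x\|\le\delta'\}.$$
The maximizers of this problem, like the points $x_b$, lie in $K_\varepsilon$ and tend to 0. Consequently, for each $s>1$,
$$W(sb)\le V(b)\le W(b/s)\quad\text{for all large }b.$$
Thus the semialgebraic function $W$ is positive, and $W(b)\sim cb^{-\xi}$ by Proposition 2.1. As $s>1$ is arbitrary, also $V(b)\sim cb^{-\xi}$. Step 2 gives (b). $\square$

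We first consider the case in which every term of a given sequence has to be used.

**Theorem 3.1** *Let $x^0$ be a local weak efficient solution of (MOP), and let $0<b_k\to\infty$.*

(i) *$x^0$ satisfies AKKT$(1/2)$ with parameters $(b_k)$.*

(ii) *If $g,h$ are analytic, then $x^0$ satisfies AKKT$(1)$ with these parameters. If, in addition, $x^0$ is not a KKT-point, it satisfies AKKT$(2)$ with them.*

*Proof* For each small $\varepsilon$, all large $b$ are $\varepsilon$-good. This follows from (5) in case (i), and from Lemma 3.2 with $\alpha=2$ in case (ii). Choose $\varepsilon_k\to0$ so slowly that, for all large $k$, $b_k\ge R(\varepsilon_k)$ and $b_k$ is $\varepsilon_k$-good. Apply Lemma 3.1, and take $x^k=x^0$ for the remaining indices. $\square$

Part (i) is what the arguments of [5, 6] give, and is included for comparison. For nonanalytic constraints, the parameters have to be selected. We select them where $V$ varies slowly, in the spirit of Struwe's monotonicity argument [11].

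**Theorem 3.2** *Let $g,h$ be of class $C^\alpha$, $1\le\alpha\le\infty$, and let $Z$ be a set of at most $N$ local weak efficient solutions, $N\ge1$. Let $B$ be a schedule and let $\theta>1/2$ satisfy*
$$(2\alpha-1)D_B(\theta)\ge N.\tag{7}$$
*Assume that $\theta\le1$, or that $\theta\le2$ and $Z$ contains no KKT-point. Then there is a subsequence of $B$ with which every point of $Z$ satisfies AKKT$(\theta)$.*

*Proof* If $\alpha=\infty$, then $D_B(\theta)>0$, and we may replace $\alpha$ by a large finite number. By (7) and Lemma 2.1(i), $\theta\le\alpha$. Hence Lemma 3.2 applies at each point of $Z$.

Fix $\varepsilon$ so small that its conclusion holds at all these points and $\theta_\varepsilon>1/2$. We claim that infinitely many $b_k$ are $\varepsilon$-good for all points of $Z$.

Suppose not. Let $V_1,\dots,V_{N'}$, $N'\le N$, be the value functions of the points at which (b) fails; they satisfy (a). Each large $b_k$ fails to be good for one of these points. For the corresponding index $\nu$, (4) and the negation of (5) give
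$$\log V_\nu(b_{k-1})-\log V_\nu(b_k)\ge L_k(\theta_\varepsilon).$$
For the other indices, the left side is nonnegative. Summing and using (a), we find constants $C,C'$ such that, for large $k$,
$$\sum_{i=1}^kL_i(\theta_\varepsilon)\le C-\sum_{\nu=1}^{N'}\log V_\nu(b_k)\le C'+\frac N{2\alpha-1}\log b_k.$$
Therefore $D_B(\theta_\varepsilon)\le N/(2\alpha-1)\le D_B(\theta)$. Since $D_B(\theta)>0$, this contradicts Lemma 2.1(ii), and the claim is proved.

Now take small numbers $\varepsilon_j\downarrow0$. Choose increasing indices $k_j$ such that, for every point of $Z$, $b_{k_j}$ is $\varepsilon_j$-good and exceeds $R(\varepsilon_j)$. Lemma 3.1 completes the proof. $\square$

**Corollary 3.1** *Every local weak efficient solution $x^0$ satisfies AKKT$(1)$ with an increasing sequence of integer parameters. If $g,h$ are of class $C^\alpha$, $1\le\alpha\le2$, and $x^0$ is not a KKT-point, the same holds for AKKT$(\alpha)$.*

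*Proof* Take $N=1$ and $b_k=k+1$. By Lemma 2.1(i), $D_B(\theta)=1/(2\theta-1)$. $\square$

The first assertion establishes [5, Theorem 3.1] as stated there. The second is related to the work of Yang and Meng [12], who used Taylor estimates along linearized feasible directions, as in the proof of Lemma 3.2, to obtain multipliers from exact penalties of lower order.

The following example shows that a larger constant excludes more nonoptimal points.

**Example 3.2** Let $0<\kappa\le1$ and $A=\sqrt{\kappa(2-\kappa)}$. Consider
$$f(y,z)=-y+(1-A)z^2,\qquad g(y,z)=2yz^2-y^2\le0.$$
The origin is not a local solution, because the points $(y,0)$ are feasible. It is not a KKT-point, because $\nabla g(0,0)=0$. We show that it satisfies AKKT$(\theta)$ with some parameters if and only if $\theta\le\kappa$.

By (A1), $2\mu^k(z_k^2-y_k)\to1$. Together with (E1), this implies $0<y_k<z_k^2$ for large $k$. Write $y_k=(1-w_k)z_k^2$ with $0<w_k<1$. Then
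$$f(y_k,z_k)=-(A-w_k)z_k^2,\qquad g(y_k,z_k)=(1-w_k^2)z_k^4,\qquad 2\mu^kw_kz_k^2\to1.$$
Thus (1) gives
$$(1+o(1))\theta\le\frac{2w_k(A-w_k)}{1-w_k^2}=\kappa-\frac{(\sqrt{2-\kappa}\,w_k-\sqrt\kappa)^2}{1-w_k^2}\le\kappa.$$

Conversely, take $z_k=1/k$, let $w_k>0$ increase strictly to $\sqrt{\kappa/(2-\kappa)}$, and put $\mu^k=-f(y_k,z_k)/(\kappa g(y_k,z_k))$. Then $2\mu^kw_kz_k^2\to1$ and $\mu^ky_kz_k\to0$, so (A1) holds. Condition (E1) holds with $b_k=\mu^k/g(y_k,z_k)$, and (1) is an equality for $\theta=\kappa$.

For $\kappa=1$, the origin therefore satisfies all the conclusions of [5, Theorem 3.1]. By [5, Remarks 3.2 and 3.3], it also satisfies the complementary AKKT condition of [2]. It is nevertheless excluded by Corollary 3.1 with $\alpha=2$.

## 4 Sharpness of the Constant

We now show that (7) cannot be weakened. The idea is to construct a convex penalty term $F$ of one variable that is nearly linear, in the sense that $F(x)/(xF'(x))$ is large, wherever its slope is close to some $1/b_k$. Each such point limits how flat $F$ can be at the origin, and $L_k$ measures this loss exactly.

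**Lemma 4.1** *Let $B$ be a schedule, $1\le\alpha\le\infty$ and $\theta>1/2$, with $(2\alpha-1)D_B(\theta)<1$. There are $\delta>0$ and a $C^\infty$ function $\Psi:(0,\delta)\to(1,\infty)$ such that $F(x):=xe^{-\Psi(x)}$ has the following properties.*

(i) *The function $G(x):=\sqrt{2F(|x|)}$, with $G(0):=0$, is of class $C^\alpha$ on $(-\delta,\delta)$, and $G'(0)=0$.*

(ii) *$F'>0$, $F''>0$, and $F'(x)\to0$ as $x\downarrow0$.*

(iii) *If $k_j\to\infty$, $y_j\in(0,\delta)$ and $b_{k_j}F'(y_j)\to1$, then $\liminf_j b_{k_j}F(y_j)/y_j>1/(2\theta)$.*

(iv) *For each $i\geq 1$, $x^i|\Psi^{(i)}(x)|$ is bounded by a polynomial in $\Psi(x)$. As $x\downarrow0$, $x\Psi(x)\to0$ and, if $\alpha=\infty$, also $|\log x|/\Psi(x)\to0$.*

*Proof* By Lemma 2.1(ii), there is $\theta'\in(1/2,\theta)$ such that $D':=D_B(\theta')$ satisfies $(2\alpha-1)D'<1$. Put $a:=1/(2\theta')<1$, and choose $\eta>0$ with $ae^{-\eta}>1/(2\theta)$.

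*Step 1: the ratio $F/(xF')$.* Let $t_k:=\log b_k$, $t_{-1}:=-\infty$, and
$$w(t):=ae^{t-t_k}\qquad(t_{k-1}<t\le t_k,\ k\ge0).$$
Then $0<w\le a$, $w(t_k)=a$, and $e^{-t}w(t)$ is nonincreasing. Take a $C^\infty$ function $\rho\ge0$ with integral 1 and support in $(0,\eta)$. Choose $T>2$ with $\bar a:=a+2/T<1$, and define
$$q(t):=(w*\rho)(t)+2/t\qquad(t\ge T).$$
Every derivative of $q$ is bounded. The function $e^{-t}(w*\rho)(t)$ is nonincreasing, and $w(t_k-s)\ge ae^{-s}$ for $s\ge0$. Hence
$$2/t\le q(t)\le\bar a,\qquad q(t)-q'(t)\ge2/t,\qquad q(t_k)\ge ae^{-\eta}\ \text{ if }t_k\ge T.\tag{8}$$

*Step 2: an integral estimate.* Let $\Phi(y):=y/(1-y)$ and
$$u(t):=\int_T^t\Phi(q(s))\,ds,\qquad U(t):=\int_{-\infty}^t\Phi(w(s))\,ds.$$
For $k\ge1$, direct integration gives
$$U(t_k)-U(t_{k-1})=\log\frac{1-ab_{k-1}/b_k}{1-a}=L_k(\theta').$$
The function $U$ is convex on each interval $[t_{k-1},t_k]$, so a linear upper bound at both endpoints holds on the whole interval. It follows that $\limsup_{t\to\infty}U(t)/t=D'$.

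Since $\Phi$ is convex and Lipschitz on $[0,\bar a]$, Jensen's inequality yields $\Phi(q)\le\Phi(w)*\rho+C/t$ for some $C$. Thus $u(t)\le U(t)+C\log(t/T)$. Using also $\Phi(q)\ge2/t$, we obtain
$$u(t)\ge2\log(t/T),\qquad\limsup_{t\to\infty}u(t)/t\le D'.\tag{9}$$

*Step 3: definition of $F$.* Put
$$X:=\frac{e^{-u}}{1-q},\qquad Y:=e^{-t}qX,\qquad H:=\frac{q-q'}{1-q}.$$
By (8), $H(t)\ge2/t$. Differentiation gives
$$X'=-HX,\qquad Y'=e^{-t}X(q'-q-qH)=e^{-t}X'.$$
By (9), $X(t)=O(t^{-2})$. Hence $X$ is a decreasing diffeomorphism of $(T,\infty)$ onto $(0,\delta)$, where $\delta:=X(T)$. Define $F(X(t)):=Y(t)$. Then
$$F'(X(t))=e^{-t},\qquad \Psi(X(t))=t-\log q(t)\in[t,\,t+\log t].\tag{10}$$
This proves (ii).

To prove (iii), write $y_j=X(s_j)$. By (10), $s_j-t_{k_j}\to0$. As $q'$ is bounded, (8) gives
$$b_{k_j}F(y_j)/y_j=e^{t_{k_j}-s_j}q(s_j)\ge ae^{-\eta}+o(1).$$

*Step 4: smoothness.* Under the substitution $x=X(t)$, the operator $x\,d/dx$ becomes $-H^{-1}d/dt$. All derivatives of $q$ and $H$ are bounded, and $1/q,\,1/H\le t/2$. Therefore $(x\,d/dx)^i\Psi$, and hence $x^i\Psi^{(i)}$, is bounded in absolute value by a polynomial in $t\le\Psi$. From $X(t)=O(t^{-2})$, (9) and (10), we also get
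$$x\Psi(x)\to0,\qquad\limsup_{x\downarrow0}\frac{|\log x|}{\Psi(x)}\le D'.\tag{11}$$
This proves (iv), since $D'=0$ when $\alpha=\infty$.

Let $\alpha<\infty$. For each $i\ge0$ there is a constant $C_i$ such that, as $x\downarrow0$,
$$|G^{(i)}(x)|\le C_i\Psi(x)^{C_i}x^{1/2-i}e^{-\Psi(x)/2}=o(x^{\alpha-i}).$$
The last estimate follows from (11) and $(2\alpha-1)D'<1$. Thus the derivatives of $G$ of order at most $\lfloor\alpha\rfloor$ extend continuously by zero at the origin. If $\alpha$ is not an integer, integrating the estimate for $i=\lfloor\alpha\rfloor+1$ gives the required Hölder condition. If $\alpha=\infty$, the same argument applies to every finite order. This proves (i). $\square$

To deal with several solutions, we distribute the parameters among them.

**Lemma 4.2** *Let $B$ be a schedule, $\theta>1/2$ and $N\ge1$. The terms $b_1,b_2,\dots$ can be partitioned into schedules $B_1,\dots,B_N$ with $D_{B_\nu}(\theta)\le D_B(\theta)/N$ for every $\nu$.*

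*Proof* Let $C:=\log(1+1/(2\theta-1))$. By concavity, $C(1-b_{k-1}/b_k)\le L_k(\theta)\le C$. Since $\prod_kb_{k-1}/b_k=0$, the series $\sum_kL_k(\theta)$ diverges. We can therefore divide the indices $k\ge1$ into consecutive finite blocks $I_1,I_2,\dots$ with
$$j\le\sum_{k\in I_j}L_k(\theta)\le j+C.$$
Let $B_\nu$ consist of the terms in the blocks $I_j$ with $j\equiv\nu\pmod N$.

In passing from $B$ to $B_\nu$, only the first term of a block can change its predecessor. Hence the partial sum in Definition 2.1 for $B_\nu$, up to a term of block $I_J$, is at most
$$\sum_{j\le J,\ j\equiv\nu}(j+2C)=\frac{J^2}{2N}+O(J).$$
The partial sum for $B$ up to the same term is at least $J(J-1)/2$. The conclusion follows. $\square$

We can now state the main result.

**Theorem 4.1** *Let $B$ be a schedule, $1\le\alpha\le\infty$, $N\ge1$ and $\theta>1/2$, and assume that*
$$(2\alpha-1)D_B(\theta)<N.$$
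*There is a problem (MOP) with one variable, two analytic objectives and one inequality constraint of class $C^\alpha$ such that:*

(i) *it has exactly $N$ efficient solutions, and none of them is a KKT-point;*

(ii) *whenever $k_j\to\infty$ and $\beta_j/b_{k_j}\to1$, at least one of these solutions does not satisfy AKKT$(\theta)$ with parameters $(\beta_j)$.*

*Proof* Take $B_1,\dots,B_N$ from Lemma 4.2. Lemma 4.1 applies to each $B_\nu$ and provides functions $F_\nu$ and $G_\nu$. Using a partition of unity, choose $g:\mathbb R\to[0,\infty)$ of class $C^\alpha$, with zero set $\{1,\dots,N\}$, such that $g(x)=G_\nu(x-\nu)$ near $\nu$. Let
$$f_1(x)=-x,\qquad f_2(x)=x-\frac1\pi\sin(2\pi x).$$
The feasible set is $\{1,\dots,N\}$ and $f(\nu)=(-\nu,\nu)$, so all feasible points are efficient. Since $f_1'(\nu)=f_2'(\nu)=-1$ and $g'(\nu)=0$, none is a KKT-point.

Suppose that all of them satisfy AKKT$(\theta)$ with parameters $(\beta_j)$ as in (ii). Passing to a subsequence, we may assume that all $b_{k_j}$ belong to the same $B_\nu$. Let $x^j=\nu+y_j$ be the sequence associated with the solution $\nu$.

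The first relation in (2) gives $\beta_jP'(x^j)\to1$. Hence $y_j>0$ for large $j$, and $b_{k_j}F_\nu'(y_j)\to1$. The second relation in (2), with $l=1$, gives $\beta_jF_\nu(y_j)/y_j\le1/(2\theta)$. This contradicts Lemma 4.1(iii). $\square$

For $N=1$ the second objective can be omitted, so the obstruction is already present in scalar optimization. Combining Theorems 3.2 and 4.1 with Example 3.1, we obtain a complete characterization.

**Corollary 4.1** *Let $B$ be a schedule, $1\le\alpha\le\infty$, $N\ge1$ and $\theta>1/2$. The following statements are equivalent:*

(a) *In every problem (MOP) with $C^\alpha$ constraints, any $N$ or fewer local weak efficient solutions satisfy AKKT$(\theta)$ with a common subsequence of $B$.*

(b) *$\theta\le1$ and $(2\alpha-1)D_B(\theta)\ge N$.*

*If* (a) *is restricted to solutions that are not KKT-points, the equivalence holds with $\theta\le2$ in place of $\theta\le1$.*

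**Corollary 4.2** *Let $1\le\alpha<\infty$.*

(i) *For $b_k=\gamma^k$, $\gamma>1$, the largest $\theta$ for which statement* (a) *holds is*
$$\min\Big\{1,\ \frac12+\frac{1-1/\gamma}{2(\gamma^{N/(2\alpha-1)}-1)}\Big\}.$$

(ii) *If the common parameters in* (a) *may be arbitrary positive numbers, the largest $\theta$ is*
$$\min\Big\{1,\ \frac12+\frac{2\alpha-1}{2N}\Big\}.$$

*For solutions that are not KKT-points, the first entry of each minimum is replaced by 2.*

*Proof* In case (i), $D_B(\theta)=\log\big(1+\frac{1-1/\gamma}{2\theta-1}\big)/\log\gamma$, and it suffices to solve (7) for $\theta$.

The value in (ii) is the one given by Corollary 4.1 for $b_k=k+1$. It remains to see that other parameters do no better. Example 3.1 covers all parameters. In the problem of Theorem 4.1, the relations $\beta_jP'(x^j)\to1$ and $P'(x^j)\to0$ force $\beta_j\to\infty$. Hence $\beta_j/\lceil\beta_j\rceil\to1$, and Theorem 4.1(ii) applies. $\square$

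**Example 4.1** Let $N=1$ and $b_k=\gamma^k$. The constant 1 of [5] is guaranteed exactly when $\gamma^{1/(2\alpha-1)}\le2-1/\gamma$.

- For $C^1$ constraints this never happens, and the best constant is $(1+1/\gamma)/2$.
- For $C^2$ constraints it happens exactly when $\gamma\le s^3=6.222\ldots$, where $s$ is the real root of $s^3=s^2+s+1$.
- For $\gamma=10$, the best constants for $C^1$, $C^2$ and $C^3$ constraints are $0.55$, $0.889\ldots$ and $1$, respectively.

By Corollary 4.2(ii), freely chosen common parameters guarantee the constant 1 at $N$ solutions exactly when $N\le2\alpha-1$. For $C^\infty$ constraints, any finite number of solutions can thus be served. Our last result shows that this does not extend to the whole efficient set, for any constant above $1/2$.

**Theorem 4.2** *For every $\theta>1/2$ there is a problem (MOP) in $\mathbb R^2$, with two linear objectives and one $C^\infty$ inequality constraint, whose efficient set is a line and which has the following property. For every sequence $0<b_k\to\infty$, the solutions that satisfy AKKT$(\theta)$ with parameters $(b_k)$ form a meager subset of this line.*

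*Proof* Choose $\theta_0>1/2$ with $M:=6\theta_0-2<2\theta$. The schedule $B=(e^{j^2})$ has $D_B(\theta_0)=0$, because the numbers $L_j(\theta_0)$ are bounded. Let $\Psi$ and $F$ be given by Lemma 4.1 for $B$, $\theta_0$ and $\alpha=\infty$.

For large $j$, define $y_j$ by $F'(y_j)=e^{-j^2}$, and put $\psi_j:=\Psi(y_j)$. By convexity and Lemma 4.1(iii), there is $j_0$ such that
$$1\le\frac{y_jF'(y_j)}{F(y_j)}=1-y_j\Psi'(y_j)\le2\theta_0\qquad(j\ge j_0).\tag{12}$$
In particular, $\psi_j=j^2+O(1)$.

For $1<\zeta<3$, let $F_\zeta(x):=xe^{-\zeta\Psi(x)}$. We have
$$F_\zeta''=\zeta e^{-(\zeta-1)\Psi}F''+\zeta(\zeta-1)x(\Psi')^2e^{-\zeta\Psi}>0.$$
Since $F_\zeta>0$ and $F_\zeta(0+)=0$, both $F_\zeta'$ and $F_\zeta(x)/x$ are positive and increasing. By (12),
$$F_\zeta'(y_j)=(1-\zeta y_j\Psi'(y_j))e^{-\zeta\psi_j}\le Me^{-\zeta\psi_j}\qquad(j\ge j_0).\tag{13}$$

*The problem.* Put $\zeta(z):=2+\tanh z$ and
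$$g(x,z):=\sqrt{2F_{\zeta(z)}(|x|)}\quad(0<|x|\le\delta/2),\qquad g(0,z):=0.$$
By Lemma 4.1(iv), each partial derivative of $g$ is bounded near $x=0$ by $C\Psi(|x|)^C|x|^{-C}e^{-\Psi(|x|)/2}$ for some $C$, and this bound tends to zero as $x\to0$. Hence $g$ is $C^\infty$. With a cutoff function in $x$, extend it to a $C^\infty$ function on $\mathbb R^2$ that is positive for $x\ne0$. Let
$$f(x,z):=(-x+z,\ -x-z).$$
The feasible set is $\{0\}\times\mathbb R$, and all its points are efficient.

*The residual set.* Let $b_k\to\infty$. Fix numbers $1/(2\theta)<A_1<A<A_2<1/M$ and consider the open sets
$$O_k:=\{z:A_1<b_ke^{-\zeta(z)\psi_j}<A_2\ \text{ for some }j\ge j_0\}.$$
If $1<\zeta'<\zeta''<3$, the intervals $(\zeta'\psi_j,\zeta''\psi_j)$, $j\geq j_0$, cover a half-line, because $\psi_j\to\infty$ and $\psi_{j+1}/\psi_j\to1$. This half-line contains $\log(b_k/A)$ for all large $k$. Thus every nonempty open interval meets $O_k$ for all large $k$. By Baire's theorem, the set $\bigcap_K\bigcup_{k\ge K}O_k$ is a dense $G_\delta$.

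*Failure on this set.* Let $z$ belong to infinitely many $O_k$. Suppose that $(0,z)$ satisfies AKKT$(\theta)$ with parameters $(b_k)$ and points $(x_k,z_k)$, and put $\zeta_k:=\zeta(z_k)$. By (2), for large $k$ we have $x_k>0$ and
$$b_kF'_{\zeta_k}(x_k)\to1,\qquad|z_k-z|+2\theta b_kF_{\zeta_k}(x_k)\le x_k.\tag{14}$$
The inequality implies $|\zeta_k-\zeta(z)|\le x_k$ and $\log b_k\le3\Psi(x_k)$.

From now on, consider only those $k$ with $z\in O_k$, and let $j=j(k)$ be as in the definition of $O_k$. Then $\psi_j\le\log(b_k/A_1)$, so Lemma 4.1(iv) gives
$$|\zeta_k-\zeta(z)|\,\psi_j\le x_k\big(3\Psi(x_k)-\log A_1\big)\to0.$$
Consequently,
$$A_1-o(1)\le b_ke^{-\zeta_k\psi_j}\le A_2+o(1).$$
By (13), $b_kF'_{\zeta_k}(y_j)\le MA_2+o(1)$. Since $MA_2<1$, the limit in (14) shows that $x_k>y_j$ for large $k$. Therefore
$$\frac{b_kF_{\zeta_k}(x_k)}{x_k}\ge\frac{b_kF_{\zeta_k}(y_j)}{y_j}=b_ke^{-\zeta_k\psi_j}\ge A_1-o(1).$$
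As $A_1>1/(2\theta)$, this contradicts the inequality in (14). $\square$

**Remark 4.1** Theorem 4.2 applies in particular to the full sequence $b_k=k$ used in the proofs of [5, 6]. For that sequence, the constant $1/2$ of [6] cannot be improved even for $C^\infty$ data, however the points $x^k$ and the weights $\lambda^k$ are chosen. Thus the selection of parameters in Corollary 3.1 is unavoidable, and analyticity cannot be replaced by $C^\infty$ smoothness in Theorem 3.1(ii).

## 5 Conclusions

We have determined the best constant in the improvement inequality of [5] when the penalty parameters are selected from a given schedule. Apart from the elementary bounds 1 and 2, the only restriction is $(2\alpha-1)D_B(\theta)\ge N$, and problems in one variable show that it is necessary. For a sequence of parameters common to the whole efficient set, the best constant is $1/2$ with $C^\infty$ constraints and 1 with analytic constraints.

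Our necessary conditions assert the existence of suitable sequences, and the auxiliary problems that produce them depend on the solution $x^0$. It would be useful to know whether an adaptive rule can find good parameters without this information. We have also not treated equalities and inequalities with two separately prescribed schedules, or the shifted multipliers of augmented Lagrangian methods.
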